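\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\reg}{\mathsf{regret}}
\newcommand{\rnw}{\textsf{RNW}}
\newcommand{\cl}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Recursive Neighborhood Weighting and the Regret Frontier\\ of Online Non-convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online optimization with non-convex Lipschitz costs. Yang, Tan and Wong obtained a regret of $O(n^{5/2}\sqrt T)$ in dimension $n$, and later bounds replace the dimension factor by a Gaussian width or a chaining functional of the decision set. We determine, up to an absolute constant, all regret guarantees that can be achieved on any compact metric space at any horizon. Given a probability measure $\mu$, our recursive algorithm has regret at most
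\[
548\sqrt T\int_0^\infty\sqrt{\min\Big\{T,\ \ln\frac1{\mu(\Ball(x,r))}\Big\}}\;dr
\]
against every point $x$ at every time $T$. Conversely, for every algorithm and horizon there is a $\mu$ for which this bound is at most a constant times that algorithm's regret, at all points $x$ simultaneously. The converse holds even for offline learning from i.i.d.\ costs. In Euclidean space it follows that the minimax regret has the order of $\sqrt T$ times the largest Gaussian width of a subset with at most $2^T$ points.
\end{abstract}

\section{Introduction}

In online convex optimization \cite{Zinkevich}, a player repeatedly picks a point of a decision set $\K$ and is then shown a convex cost function. The player is judged by the \textbf{regret}, the amount by which the total cost over $T$ rounds exceeds that of a fixed point. For Lipschitz costs the optimal regret grows like $\sqrt T$.

Without convexity the player must randomize, and the regret depends on the geometry of $\K$ at all scales. Exponential weighting gives $O(\sqrt{T\log T})$ in fixed dimension \cite{Maillard,Krichene}. Yang, Tan and Wong \cite{YTW} removed the logarithm by running exponential weighting recursively on nested cubes. For $L$-Lipschitz costs on a subset of a cube of side $D$ in $\R^n$, their main theorem gives $O(n^{5/2}DL\sqrt T)$.

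Several stronger bounds are known. Chaining bounds the regret by an entropy integral \cite{CBL,RST,CGGG}. Kleinberg, Slivkins and Upfal \cite{KSU} study the optimal exponent of $T$ for i.i.d.\ costs on metric spaces. Perturbed-leader methods need only an optimization oracle \cite{AGH,SN,TN}. With Gaussian perturbations they attain $O(L\,w(\K)\sqrt T)$, where $w$ is the Gaussian width \cite[Chapter 14]{Hazan}. The work closest to our upper bound is that of Block, Dagan and Rakhlin \cite{BDR}, who bound sequential Rademacher complexity by a truncated majorizing-measure integral. For a fixed horizon, this yields non-constructively the order of our bound \emph{after maximizing over $x$}.

These guarantees assign one number to the whole decision set. Yet a player can lower the regret against some points by accepting more against others. For finitely many experts this trade-off is studied in \cite{EKMW,KP,Koolen}. In particular, Koolen \cite{Koolen} finds the exact frontier for two experts and shows that regret $O(\sqrt{T\ln(1/\mu_i)})$ against expert $i$ is achievable for any prior $\mu$. For Gaussian fields, pointwise envelopes based on majorizing measures are studied by Xu \cite{Xu}.

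This paper determines the whole frontier of such trade-offs, up to an absolute constant, on every compact metric space. Our algorithm, Recursive Neighborhood Weighting (\rnw), keeps the layer-by-layer selection of \cite{YTW} and replaces the cubes by overlapping balls weighted by a prior. Theorem~\ref{thm:upper} proves the bound in the abstract. It holds for all $x$ and $T$ at once and has no additive term. Theorem~\ref{thm:lower} shows that, at any given horizon, every other algorithm is matched at every point by \rnw{} with a suitable prior. To our knowledge both theorems are new. They also give the minimax regret of every decision set at every horizon, attained by one algorithm (Corollaries~\ref{cor:minimax} and~\ref{cor:euclid}). Section~\ref{sec:examples} exhibits unbounded gains over the width bound, over the entropy bound, and, at individual points, over every bound that is uniform in $x$. Our results concern the order of the regret. We do not optimize constants or claim computational efficiency.

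\section{Problem Setting}

Let $(\K,d)$ be a compact metric space of diameter $\Delta>0$, with closed balls $\Ball(x,r)$. Let $\F$ be the set of $1$-Lipschitz functions $\K\to\R$. In round $t$ the player draws $x_t\in\K$, pays $f_t(x_t)$, and then observes the whole function $f_t\in\F$. Define
\[
\reg_T(x)=\sup_{f_1,\dots,f_T\in\F}\E\sum_{t=1}^T\big(f_t(x_t)-f_t(x)\big),
\qquad
V_T=\inf_{\text{algorithms}}\ \sup_{x\in\K}\ \reg_T(x).
\]
The model of \cite{YTW} has $L$-Lipschitz costs with values in $[0,B]$ on a bounded set in $\R^n$, which we take to be closed. Adding a constant to a cost does not change the regret, so that model is the case
\begin{equation}\label{eq:metric}
d(x,y)=\min\{L\|x-y\|_2,\ B\}.
\end{equation}

The letter $C$ denotes absolute constants, and $\asymp$ means equality up to absolute factors. For $h\in[0,\infty]$ write $\cl h=\sqrt{\min\{h,T\}}$. This function is nondecreasing, concave and subadditive. A \emph{prior} is a Borel probability measure $\mu$ on $\K$. Put
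\[
h_\mu(x,r)=\ln\frac1{\mu(\Ball(x,r))},\qquad
I_T(\mu,x)=\int_0^\infty\cl{h_\mu(x,r)}dr,\qquad
\Gamma_T=\inf_\mu\max_{x\in\K}I_T(\mu,x).
\]
Without the truncation at $T$, this is the majorizing-measure integral of Fernique and Talagrand \cite{Tal87,Tal96}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] $I_T(\mu,x)$ is nondecreasing in $T$, at most $\Delta\sqrt T$, and $\sqrt T$-Lipschitz in $x$.
\item[(ii)] $d(x,y)\le\frac52\big(I_1(\mu,x)+I_1(\mu,y)\big)$. In particular, $\Gamma_T\ge\Delta/5$.
\item[(iii)] $I_T(\cdot,x)$ is lower semicontinuous on the weakly compact set of priors. In particular, the infimum defining $\Gamma_T$ is attained.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the definition and from $\Ball(y,r)\subseteq\Ball(x,r+d(x,y))$. For $r<d(x,y)/2$, one of the disjoint balls $\Ball(x,r)$, $\Ball(y,r)$ has mass at most $1/2$. Hence $I_1(\mu,x)+I_1(\mu,y)\ge\frac12\sqrt{\ln2}\,d(x,y)$, which gives (ii). If $\mu_j\to\mu$ weakly, then $\limsup_j\mu_j(A)\le\mu(A)$ for closed $A$. Fatou's lemma now gives (iii).
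\end{proof}

\section{Recursive Neighborhood Weighting Online Algorithm}

The algorithm has two components. A \emph{selector} moves the current point to a nearby point. A \emph{gate} decides at which scale the player leaves a default point. The selectors alone would give our bound with an extra $O(\Delta\sqrt T)$, and the gates remove that term.

\subsection{The Two Weighting Rules}

Both rules use the potential
\[
\Phi_t(R)=\sqrt{\frac2\pi}\int_0^\infty\frac{\cosh(\eta R_+)\,e^{-\eta^2t/2}-1}{\eta^2}\,d\eta,
\qquad R_+=\max\{R,0\},\quad t=0,1,2,\dots
\]
We have $\Phi_0(0)=0$, and for $t\ge1$ the function $\Phi_t$ is finite, convex and nondecreasing. It is a form of the potential of Harvey, Liaw, Perkins and Randhawa \cite{HLPR}, written as a mixture over learning rates in the manner of \cite{KvE}. Guarantees of the two kinds in this subsection are known; see \cite{CFH,NBCOR,HLP} for the first and \cite{KP,ZCP} for the second. We prove the versions that we need.

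\begin{lemma}\label{lem:potential}
For $t\ge1$ and $R\in\R$,
\begin{align}
\Phi_t(R)&\ge\sqrt t\,\big(e^{R_+^2/(4t)}-2\big),\label{eq:growth}\\
\tfrac12\big(\Phi_t(R+1)+\Phi_t(R-1)\big)&\le\Phi_{t-1}(R).\label{eq:mid}
\end{align}
\end{lemma}

\begin{proof}
A change of variables gives $\Phi_t(R)=\sqrt t\,\Phi_1(R/\sqrt t)$. Integration by parts gives $\Phi_1(0)=-1$. Differentiation under the integral gives $\Phi_1'(0)=0$ and $\Phi_1''(u)=e^{u^2/2}$ for $u>0$. Since $2j+1\le2^{j+1}$, for $u\ge0$ we get
\[
\Phi_1(u)=-1+\sum_{j\ge0}\frac{u^{2j+2}}{2^{j+1}(j+1)!\,(2j+1)}\ge e^{u^2/4}-2 .
\]
For $R\ge0$, inequality \eqref{eq:mid} follows from $\cosh(\eta(R-1)_+)\le\cosh(\eta(R-1))$ and
\[
\tfrac12\big(\cosh(\eta(R+1))+\cosh(\eta(R-1))\big)=\cosh(\eta R)\cosh\eta\le\cosh(\eta R)e^{\eta^2/2}.
\]
For $R<0$, the left side of \eqref{eq:mid} is at most its value at $0$, and the right side equals its value at $0$.
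\end{proof}

Write $\nabla\Phi(R)=\frac12(\Phi(R+1)-\Phi(R-1))$. Convexity and \eqref{eq:mid} imply
\begin{equation}\label{eq:step}
\Phi_t(R+g)\le\Phi_{t-1}(R)+g\,\nabla\Phi_t(R)\qquad(|g|\le1).
\end{equation}

\paragraph{Selector.}
A selector has a set $N$ of options, a probability measure $\pi$ on $N$, and a scale $s>0$. It receives measurable costs $u_t:N\to\R$ with $\sup u_t-\inf u_t\le s$. In round $t$ it draws an option from the distribution $p_t$ proportional to $\nabla\Phi_t(R_{t-1}(z))\,\pi(dz)$, or from $p_t=\pi$ if this measure is zero. Here
\[
\bar u_t=\int u_t\,dp_t,\qquad R_t(z)=\frac1s\sum_{\tau\le t}\big(\bar u_\tau-u_\tau(z)\big).
\]

\begin{lemma}\label{lem:selector}
For every $T$ and every $A\subseteq N$ with $\pi(A)>0$, some $z\in A$ satisfies
\[
\sum_{t=1}^T\big(\bar u_t-u_t(z)\big)\le2s\sqrt{T\ln(2/\pi(A))}.
\]
\end{lemma}

\begin{proof}
The choice of $p_t$ makes $\int(\bar u_t-u_t)\nabla\Phi_t(R_{t-1})\,d\pi=0$. Integrating \eqref{eq:step} and summing over $t$ gives $\int\Phi_T(R_T)\,d\pi\le0$. By \eqref{eq:growth}, $\int\exp\big((R_T)_+^2/(4T)\big)d\pi\le2$. The integrand is therefore at most $2/\pi(A)$ somewhere on $A$.
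\end{proof}

\paragraph{Gate.}
A gate has two options, \emph{pass} and \emph{exit}, whose costs differ by at most a scale $s$, and a parameter $\delta\in[0,1]$. If $\delta=0$ it always passes. Otherwise let $g_t$ be the cost of passing minus the cost of exiting, divided by $s$, and put
\[
S_t=\sum_{\tau\le t}g_\tau,\qquad \Psi_t(S)=\inf_{a\ge0}\big\{a+\delta\,\Phi_t(S-a)\big\}.
\]
For $t\ge1$, the function $\Psi_t$ is convex, being an infimal convolution of convex functions. It is nondecreasing, and $\Psi_t(S+v)\le\Psi_t(S)+v$ for $v\ge0$. The gate exits in round $t$ with probability $\nabla\Psi_t(S_{t-1})\in[0,1]$.

\begin{lemma}\label{lem:gate}
For every $T$, the expected total cost of the gate exceeds that of always passing by at most $s\delta\sqrt T$, and that of always exiting by at most $3s\sqrt T\cl{\ln(e/\delta)}$.
\end{lemma}

\begin{proof}
The second difference is always at most $sT$, so the case $\delta=0$ is clear. Let $\delta>0$ and $G=\sum_{t\le T}g_t\nabla\Psi_t(S_{t-1})$. The two differences are $-sG$ and $s(S_T-G)$.

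Using the same $a$ at $S+1$ and $S-1$ shows that $\Psi_t$ satisfies \eqref{eq:mid}, and hence \eqref{eq:step}. As $\Psi_0(0)=0$, we obtain $G\ge\Psi_T(S_T)\ge-\delta\sqrt T$. This is the first claim. By \eqref{eq:growth} we also obtain
\[
S_T-G\le\sup_{R\in\R}\{R-\delta\Phi_T(R)\}\le\sqrt T\,\sup_{u\ge0}\big\{u-\delta e^{u^2/4}+2\delta\big\}.
\]
The last expression in braces is at most $u+1$, and it decreases for $u\ge2\sqrt{\ln(e/\delta)}$. Its supremum is thus at most $3\sqrt{\ln(e/\delta)}$. Together with the bound $sT$, this proves the second claim.
\end{proof}

\subsection{The \rnw{} Algorithm}

Fix a prior $\mu$, let $r_k=2^{-k}\Delta$, and let the default point $o$ minimize $I_1(\mu,\cdot)$. Each layer $k\ge0$ contains the following objects, all with scale $s=6r_k$.
\begin{itemize}
\item For every $y\in\K$ there is a selector $(k,y)$ with option set $N_k(y)=\Ball(y,3r_k/2)$. Its measure $\pi$ is $\mu$ conditioned on $N_k(y)$, or the point mass at $y$ if $\mu(N_k(y))=0$.
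\item There is one gate, with parameter $\delta_k=\sqrt{\min\{1,h_\mu(o,r_k/4)\}}$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Recursive Neighborhood Weighting (\rnw), round $t$}
\begin{algorithmic}[1]
\State Consult gates $0,1,2,\dots$ in order until one exits.
\If{no gate exits}
  \State Play $x_t=o$.
\Else
  \State Let $k$ be the gate that exits, and set $y_k=o$.
  \State For $j=k,k+1,\dots$, draw $y_{j+1}$ from selector $(j,y_j)$. Play $x_t=\lim_j y_j$.
\EndIf
\State Observe $f_t$. Let $c_t(k,y)$ and $e_t(k)$ be the expected values of $f_t$ at the final point when this round's procedure is started from selector $(k,y)$ and from gate $k$, respectively.
\State Give every selector $(k,y)$ the cost function $z\mapsto c_t(k+1,z)$.
\State Give every gate $k$ the passing cost $e_t(k+1)$ and the exiting cost $c_t(k,o)$.
\end{algorithmic}
\end{algorithm}

The steps taken from layer $k$ onward have total length at most $\sum_{j\ge k}3r_j/2=3r_k$. Hence the limit exists, and
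\begin{equation}\label{eq:range}
|c_t(k,y)-f_t(y)|\le3r_k,\qquad |e_t(k)-f_t(o)|\le3r_k .
\end{equation}
All costs given to selector $(k,y)$ are therefore within $3r_k$ of $f_t(y)$, and those given to gate $k$ are within $3r_k$ of $f_t(o)$. This justifies the scale $6r_k$. By Fubini's theorem and induction on $t$, the transition kernels and the functions $c_t(k,\cdot)$ are Borel. By the Markov property, the expected cost of selector $(k,y)$ is $c_t(k,y)$ and that of gate $k$ is $e_t(k)$. The expected cost of the player is $e_t(0)$.

\subsection{Regret Analysis for \rnw}

Fix $T$, the cost functions and a point $x$, and write $I=I_T(\mu,x)$. We first bound the regret incurred after a gate has exited.

\begin{lemma}\label{lem:descent}
If $d(x,y)\le r_k$, then $\sum_{t=1}^T\big(c_t(k,y)-f_t(x)\big)\le\sqrt T\,(20r_k+48I)$.
\end{lemma}

\begin{proof}
Put $h_j=h_\mu(x,r_{j+1})$. We construct points $z_j\in\Ball(x,r_j)$, starting with $z_k=y$. Any such point satisfies, by \eqref{eq:range},
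\begin{equation}\label{eq:trivial}
\sum_t\big(c_t(j,z_j)-f_t(x)\big)\le4r_jT .
\end{equation}
If $h_j>T$ we stop, and the right side of \eqref{eq:trivial} equals $4r_j\sqrt T\cl{h_j}$. Otherwise the ball $A=\Ball(x,r_{j+1})$, which lies in $N_j(z_j)$, has mass at least $e^{-h_j}$ under the measure of selector $(j,z_j)$. Lemma~\ref{lem:selector} gives $z_{j+1}\in A$ with
\[
\sum_t\big(c_t(j,z_j)-c_t(j+1,z_{j+1})\big)\le12r_j\sqrt T\big(\sqrt{\ln2}+\cl{h_j}\big).
\]
If we never stop, the right side of \eqref{eq:trivial} tends to zero. In both cases the sum in the lemma is at most $12\sqrt T\sum_{j\ge k}r_j(\sqrt{\ln2}+\cl{h_j})$. To finish, use $\sum_{j\ge k}r_j=2r_k$, $24\sqrt{\ln 2}<20$, and
\[
r_j\cl{h_j}\le4\int_{r_{j+2}}^{r_{j+1}}\cl{h_\mu(x,r)}dr .\qedhere
\]
\end{proof}

Adding the contribution of the gates gives our first main result.

\begin{theorem}\label{thm:upper}
For every prior $\mu$, the \rnw{} algorithm guarantees
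\[
\reg_T(x)\le548\sqrt T\,I_T(\mu,x)\qquad\text{for all }T\ge1\text{ and all }x\in\K .
\]
\end{theorem}

\begin{proof}
The choice of $o$ gives $I_1(\mu,o)\le I_1(\mu,x)\le I$. Also $r_j\delta_j\le8\int_{r_j/8}^{r_j/4}\sqrt{\min\{1,h_\mu(o,r)\}}\,dr$. By Lemma~\ref{lem:gate}, for every $k$,
\begin{equation}\label{eq:pass}
\sum_t\big(e_t(0)-e_t(k)\big)\le6\sqrt T\sum_{j<k}r_j\delta_j\le48\sqrt T\,I .
\end{equation}
If $x=o$, let $k\to\infty$ and use \eqref{eq:range}.

Otherwise choose $k$ with $r_k/2<d(x,o)\le r_k$. Lemma~\ref{lem:basic}(ii) gives $r_k\le10I$. The balls of radius $r_k/4$ about $o$ and $x$ are disjoint, so
\[
h_\mu(o,r_k/4)\ge1-\mu(\Ball(o,r_k/4))\ge\mu(\Ball(x,r_k/4)).
\]
Hence $\delta_k^2\ge\mu(\Ball(x,r_k/4))$ and $\ln(e/\delta_k)\le1+h_\mu(x,r_k/4)$. Since $\frac{r_k}4\cl{h_\mu(x,r_k/4)}\le I$, Lemma~\ref{lem:gate} gives
\begin{equation}\label{eq:exit}
\sum_t\big(e_t(k)-c_t(k,o)\big)\le18\sqrt T\,(r_k+4I).
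\end{equation}
Add \eqref{eq:pass}, \eqref{eq:exit} and Lemma~\ref{lem:descent} with $y=o$. The total is $\sqrt T(168I+38r_k)\le548\sqrt T\,I$.
\end{proof}

\section{Optimality of \rnw}

We prove the converse for an easier problem. Fix $T$. A \emph{learning rule} sees $T$ independent samples from an unknown, finitely supported distribution $P$ on $\F$, and then outputs one possibly random point $Y\in\K$. With $f_P$ denoting the mean of $P$, define
\[
\rho(x)=\sqrt T\,\sup_P\ \E\big[f_P(Y)-f_P(x)\big].
\]
An online algorithm gives the rule $Y=x_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$. Since $x_t$ is independent of $f_t$, this rule satisfies
\begin{equation}\label{eq:batch}
\sqrt T\,\rho(x)\le\reg_T(x)\qquad(x\in\K).
\end{equation}

Fix any learning rule. The function $\rho$ is nonnegative, finite and $\sqrt T$-Lipschitz. In this section $o$ denotes a minimizer of $\rho$. We will construct a prior with $I_T(\mu,\cdot)\le C\rho$.

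\subsection{Hiding a Point in a Tree}

We define finite \emph{$a$-trees}, for $a>0$, recursively. A single point of $\K$ is an $a$-tree, called a \emph{leaf}. So is a list of $m\ge1$ \emph{nodes}, located at points $y_1,\dots,y_m$ with pairwise distances at least $a$, in which node $i$ carries an $(a/64)$-tree whose nodes and leaves all lie in $\Ball(y_i,a/8)$. For a node $v$, let $y_v$ be its location, and let $a_v$ and $m_v$ be the scale and length of the list containing it. A \emph{branch} is the sequence of nodes leading to a leaf.

\begin{lemma}\label{lem:tree}
Every $a$-tree has a branch $\beta$ whose leaf $x$ satisfies $\sum_{v\in\beta}a_v\cl{\ln m_v}\le160\,\rho(x)$.
\end{lemma}

\begin{proof}
The claim is trivial for a single leaf. For each node put
\[
\varphi_v(z)=\min\big\{a_v/4,\ (a_v/2-d(z,y_v))_+\big\},\qquad U_v=\{z:d(z,y_v)<a_v/2\}.
\]
The sets $U_v$ belonging to one list are disjoint.

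\emph{Step 1: the costs are Lipschitz.} We show by induction that, for all signs $\xi_v$, the function $g=\sum_v\xi_v\varphi_v$ is $1$-Lipschitz and satisfies $|g|\le\max_i(a/2-d(\cdot,y_i))_+$, where $y_1,\dots,y_m$ is the top list. Let $g_i$ be the corresponding function of the tree carried by node $i$, with $g_i=0$ for a leaf. By induction, and since $a/128+a/8\le a/4$, it is $1$-Lipschitz with $|g_i|\le(a/4-d(\cdot,y_i))_+$.

Put $G_i=g_i+\xi_i\varphi_i$. On $\Ball(y_i,a/4)$ the function $\varphi_i$ is constant, and outside this ball $g_i$ vanishes. For $z$ inside and $z'$ outside,
\[
|G_i(z)-G_i(z')|\le\big(a/4-d(z,y_i)\big)+\big(d(z',y_i)-a/4\big)\le d(z,z').
\]
So $G_i$ is $1$-Lipschitz, and $|G_i|\le(a/2-d(\cdot,y_i))_+$. Now $g=\sum_iG_i$. If $z\in U_i$ and $z'\in U_j$ with $i\ne j$, then $|g(z)-g(z')|\le a-d(z,y_i)-d(z',y_j)\le d(z,z')$. Any other pair of points involves at most one $G_i$. This completes the induction.

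\emph{Step 2: the distributions.} Choose a random branch $\beta$, with leaf $X$, by descending the tree and picking uniformly from each list. Put $\theta_v=\cl{\ln m_v}/(2\sqrt T)\le1/2$. Given $\beta$, let $P$ be the law of $-\sum_v\xi_v\varphi_v$, where the signs are independent, with mean $\theta_v$ for $v\in\beta$ and mean $0$ otherwise. For $v\in\beta$ we have $\varphi_v(X)=a_v/4$. Therefore
\begin{equation}\label{eq:excess}
f_P(Y)-f_P(X)\ge\sum_{v\in\beta}\frac{\theta_va_v}4\,\mathbf 1\{Y\notin U_v\}.
\end{equation}

\emph{Step 3: a second-moment bound.} Consider the signs at a node $v$ and below it, in all $T$ samples. Let $Z_v$ be the density of their law given $v\in\beta$, relative to independent uniform signs. We claim that, under uniform signs,
\begin{equation}\label{eq:second}
\E Z_v^2\le\tfrac32\,m_v^{1/4}.
\end{equation}
Indeed, $Z_v$ is a product of two independent factors. The first is $\prod_t(1+\theta_v\xi_{v,t})$, with second moment $(1+\theta_v^2)^T\le m_v^{1/4}$. The second is $1$ if $v$ carries a leaf. Otherwise it is the average of $Z_{v'}$ over the $m$ children $v'$ of $v$. These variables are independent with mean one, so by induction their average has second moment at most $1+(\frac32m^{1/4}-1)/m$. This is at most $3/2$, because $m^{1/4}\le(m+3)/4$ and $m\ge1$. This proves \eqref{eq:second}.

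\emph{Step 4: the rule misses each node with constant probability.} Condition on $\beta$ reaching a given list $v_1,\dots,v_m$ with $m\ge2$. Let $Q$ be the law under which only the signs at the ancestors of this list are biased. If $\beta$ continues through $v_i$, the signs have density $Z_{v_i}$ with respect to $Q$. By the Cauchy--Schwarz inequality and disjointness, the conditional probability that $Y$ lies in the set $U_{v_i}$ of the chosen node is
\[
\frac1m\sum_{i=1}^m\E_Q\big[Z_{v_i}\mathbf 1\{Y\in U_{v_i}\}\big]
\le\frac1m\Big(\sum_{i=1}^m\E_QZ_{v_i}^2\Big)^{1/2}
\le\sqrt{\tfrac32\,m^{-3/4}}<\frac{19}{20}.
\]
Nodes with $m_v=1$ have $\theta_v=0$. Taking expectations in \eqref{eq:excess} now gives
\[
\E\rho(X)\ge\frac{\sqrt T}{80}\,\E\sum_{v\in\beta}\theta_va_v=\frac1{160}\,\E\sum_{v\in\beta}a_v\cl{\ln m_v}.
\]
Some branch therefore satisfies the stated inequality.
\end{proof}

Apply the lemma to the list of two nodes $x\ne o$, each carrying itself as a leaf. Since $\rho(o)\le\rho(x)$, we get
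\begin{equation}\label{eq:two}
d(x,o)\le200\,\rho(x)\qquad(x\in\K).
\end{equation}

\subsection{Set Partition and Local Priors}

The next proof follows Talagrand's greedy partitioning scheme \cite[Section 4]{Tal96}. We include the penalty $\rho$ in the functional, which makes the conclusion pointwise. Related links between majorizing measures and sums of random Lipschitz functions appear in \cite[Chapters 12 and 14]{LT}, and a link with Bayesian estimation appears in \cite{Zadik}.

\begin{lemma}\label{lem:local}
For every $b>0$ there is a prior $\nu_b$ supported on $\Ball(o,b)$ such that
\[
I_T(\nu_b,x)\le C\big(b+\rho(x)\big)\qquad\text{for all }x\in\Ball(o,b).
\]
\end{lemma}

\begin{proof}
Let $s_k=8^{-k}b$. Define the \emph{value} of a tree as the minimum, over its branches $\beta$ with leaf $x$, of $\sum_{v\in\beta}a_v\cl{\ln m_v}-160\rho(x)$. For nonempty $A\subseteq\K$, let $F_k(A)$ be the supremum of the values of $s_{k+1}$-trees whose nodes and leaves lie in $A$. Then $F_k$ is monotone under inclusion. By Lemma~\ref{lem:tree}, and by considering single leaves,
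\begin{equation}\label{eq:Fbounds}
-160\rho(x)\le F_k(A)\le0\qquad(x\in A).
\end{equation}
Suppose that $y_1,\dots,y_\ell\in A$ have pairwise distances at least $s_{k+1}$, and that $H_i\subseteq A\cap\Ball(y_i,s_{k+2})$ are nonempty. Attaching an $s_{k+3}$-tree in $H_i$ to each $y_i$ shows that
\begin{equation}\label{eq:Fgrowth}
F_k(A)\ge s_{k+1}\cl{\ln\ell}+\min_{i\le\ell}F_{k+2}(H_i).
\end{equation}

\emph{The partition.} We build nested finite partitions of $\Ball(o,b)$. Each layer-$k$ cell contains a center and lies within distance $s_k$ of it. Layer $0$ has the single cell $\Ball(o,b)$, with center $o$. To split a layer-$k$ cell $A$, set $E_1=A$. While $E_\ell\ne\emptyset$, put
\[
\sigma_\ell=\sup_{y\in E_\ell}F_{k+2}\big(E_\ell\cap\Ball(y,s_{k+2})\big),
\]
and choose $y_\ell\in E_\ell$ attaining this supremum to within $s_k$. The child of \emph{rank} $\ell$ is $E_\ell\cap\Ball(y_\ell,s_{k+1})$, with center $y_\ell$. Set $E_{\ell+1}=E_\ell\setminus\Ball(y_\ell,s_{k+1})$. The centers are $s_{k+1}$-separated, so the process stops by compactness. The numbers $\sigma_\ell$ are nonincreasing.

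Fix $x\in\Ball(o,b)$. Let $A_k$ be its layer-$k$ cell and, for $k\ge1$, let $\ell_k$ be the rank of that cell. Consider the splitting of $A_k$, and let $\ell=\ell_{k+1}$. By \eqref{eq:Fgrowth} with $H_i=E_i\cap\Ball(y_i,s_{k+2})$,
\[
F_k(A_k)\ge s_{k+1}\cl{\ln\ell}+\sigma_\ell-s_k .
\]
The center $y$ of $A_{k+2}$ lies in $E_\ell$, and $A_{k+2}\subseteq E_\ell\cap\Ball(y,s_{k+2})$. Hence $\sigma_\ell\ge F_{k+2}(A_{k+2})$. Summing over $k$, telescoping and using \eqref{eq:Fbounds}, we obtain
\begin{equation}\label{eq:ranks}
\sum_{k\ge1}s_k\cl{\ln\ell_k}\le320\rho(x)+2b .
\end{equation}

\emph{The prior.} For each $k\ge1$ and each layer-$k$ cell with successive ranks $\ell_1,\dots,\ell_k$, put mass $\prod_{j\le k}(2\ell_j)^{-2}$ at its center. Since $\sum_{\ell\ge1}(2\ell)^{-2}<1/2$, the total mass is at most one. Put the remainder at $o$, and call the result $\nu_b$. For $r\ge s_k$, the ball $\Ball(x,r)$ contains the center of $A_k$, so
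\[
\cl{h_{\nu_b}(x,r)}\le2\sum_{j=1}^k\big(1+\cl{\ln\ell_j}\big).
\]
The left side vanishes for $r\ge2b$. Thus
\[
I_T(\nu_b,x)\le4\sum_{k\ge1}s_{k-1}\sum_{j=1}^k\big(1+\cl{\ln\ell_j}\big)\le C\sum_{j\ge1}s_j\big(1+\cl{\ln\ell_j}\big),
\]
and \eqref{eq:ranks} completes the proof.
\end{proof}

\subsection{The Matching Lower Bound}

To remove the additive term $b$, we mix the priors $\nu_b$ over dyadic radii. The mixing weights come from how often the rule moves away from $o$. Fix $b>8\rho(o)$, put $b_j=2^jb$, and choose $J\ge1$ with $b_J\ge\Delta$. Divide $\K$ into $\K_0=\Ball(o,b)$ and the shells $\K_j=\Ball(o,b_j)\setminus\Ball(o,b_{j-1})$, $1\le j\le J$.

\begin{lemma}\label{lem:shell}
There are $q_1,\dots,q_J\ge0$ such that $\sum_jq_jb_j\le b$ and
\[
b_j\big(1+\cl{\ln(1/q_j)}\big)\le C\rho(x)\qquad(x\in\K_j,\ 1\le j\le J).
\]
\end{lemma}

\begin{proof}
Let $\psi_j(z)=\min\{b_j/4,\ (d(z,o)-b_j/4)_+\}$. As functions of $d(z,o)$, these have slope one on the non-overlapping intervals $[b_j/4,b_j/2]$ and slope zero elsewhere. So $\sum_j\xi_j\psi_j\in\F$ for all signs $\xi_j$.

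Let $P_0$ be the law of this function when the signs are independent with mean $\theta=1/(2\sqrt T)$. Put $W_j=4\psi_j(Y)/b_j\in[0,1]$ and $q_j=\E_0W_j$, where $\E_0$ refers to samples from $P_0$. Comparing $Y$ with $o$ gives $\rho(o)\ge\frac18\sum_jq_jb_j$. This proves the first claim, and it implies $q_j\le1/2$.

Now fix $j$, and let $\tau=\cl{\ln(1/q_j)}/(2\sqrt T)\le1/2$. Obtain $P_1$ from $P_0$ by changing the mean of $\xi_j$ to $\theta-\tau$. The likelihood ratio of the signs in the $T$ samples has second moment $(1+\tau^2/(1-\theta^2))^T\le e^{4T\tau^2/3}$. By the Cauchy--Schwarz inequality,
\[
\E_1W_j\le\big(q_j\,e^{4T\tau^2/3}\big)^{1/2}\le q_j^{1/3}<4/5 .
\]
We have $f_{P_1}=\theta\sum_i\psi_i-\tau\psi_j$. For $x\in\K_j$ we have $\psi_j(x)=b_j/4$ and $\sum_i\psi_i(x)\le b_j$. Hence
\[
\rho(x)\ge\sqrt T\Big(\frac{\tau b_j}{20}-\theta b_j\Big)=\frac{b_j}{40}\cl{\ln(1/q_j)}-\frac{b_j}2 .
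\]
Finally, $b_j\le2d(x,o)\le400\rho(x)$ by \eqref{eq:two}.
\end{proof}

We can now prove our second main result.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. For every compact metric space $\K$, every $T$ and every learning rule, there is a prior $\mu$ such that
\[
I_T(\mu,x)\le C\rho(x)\qquad\text{for all }x\in\K .
\]
Consequently, for every online algorithm $\mathcal A$ and every $T$, there is a prior $\mu$ such that
\[
\reg_T^{\mathsf{RNW}(\mu)}(x)\le548\sqrt T\,I_T(\mu,x)\le548\,C\,\reg_T^{\mathcal A}(x)\qquad\text{for all }x\in\K .
\]
\end{theorem}

\begin{proof}
Let $\lambda_j=q_j^2$ for $1\le j\le J$, and $\lambda_0=1-\sum_{j\ge1}\lambda_j$. Lemma~\ref{lem:shell} gives $\sum_jq_j\le1/2$, so $\lambda_0\ge3/4$. Define $\mu=\sum_{j=0}^J\lambda_j\nu_{b_j}$, and let $x\in\K_j$.

For radii up to $2b_j$ we use $\mu\ge\lambda_j\nu_{b_j}$. Lemmas~\ref{lem:local} and~\ref{lem:shell} give
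\[
\int_0^{2b_j}\cl{h_\mu(x,r)}dr\le2b_j\cl{\ln(1/\lambda_j)}+I_T(\nu_{b_j},x)\le C\big(b+\rho(x)\big).
\]
For $r\in[2b_i,2b_{i+1})$ with $i\ge j$, the ball $\Ball(x,r)$ contains $\Ball(o,b_i)$. It misses a mass of at most $\sum_{l>i}q_l^2\le1/4$. Since $-\ln(1-u)\le2u$ on $[0,1/4]$, we have $\cl{h_\mu(x,r)}\le\sqrt2\sum_{l>i}q_l$. Therefore
\[
\int_{2b_j}^\infty\cl{h_\mu(x,r)}dr\le2\sqrt2\sum_{i\ge0}b_i\sum_{l>i}q_l\le2\sqrt2\sum_lq_lb_l\le3b .
\]
So $I_T(\mu,x)\le C(b+\rho(x))$ on all of $\K$. Let $b$ decrease to $8\rho(o)$, take a weakly convergent subsequence of the priors, and apply Lemma~\ref{lem:basic}(iii). As $\rho(o)\le\rho(x)$, this proves the first statement. The second follows from \eqref{eq:batch} and Theorem~\ref{thm:upper}.
\end{proof}

\subsection{The Minimax Regret}

\begin{corollary}\label{cor:minimax}
For every $\K$ and $T$ we have $V_T\asymp\sqrt T\,\Gamma_T$. Moreover, there is one prior $\mu^*$ for which \rnw{} satisfies $\sup_x\reg_T(x)\le CV_T$ for all $T$ simultaneously.
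\end{corollary}

\begin{proof}
The first claim follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. For $j\ge0$, let $\mathcal T_j=\{T:\Gamma_T\le2^j\Delta\}$, which contains $1$. By Lemma~\ref{lem:basic}, the sets $\{\mu:\max_xI_T(\mu,x)\le2^j\Delta\}$ with $T\in\mathcal T_j$ are nonempty, compact and nested. Choose $\mu_j$ in their intersection, and put $\mu^*=\sum_j2^{-j-1}\mu_j$.

Given $T$, take the least $j$ with $T\in\mathcal T_j$. Then $2^j\Delta\le5\Gamma_T$, by minimality if $j\ge1$ and by Lemma~\ref{lem:basic}(ii) if $j=0$. Hence $I_T(\mu^*,x)\le2^j\Delta+\Delta\sqrt{j+1}\le10\Gamma_T$ for all $x$.
\end{proof}

For $S\subseteq\R^n$, let $w(S)=\E\sup_{x\in S}g^\top x$, where $g$ is a standard Gaussian vector.

\begin{corollary}\label{cor:euclid}
For $L$-Lipschitz costs on a compact set $\K\subset\R^n$, that is, for $d(x,y)=L\|x-y\|_2$,
\[
V_T\asymp L\sqrt T\,\sup\big\{w(S):\ S\subseteq\K,\ 1\le|S|\le2^T\big\}.
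\]
\end{corollary}

\begin{proof}
For finite $S$, let $\gamma(S)=\inf_\nu\max_{x\in S}\int_0^\infty\sqrt{h_\nu(x,r)}\,dr$, where $\nu$ ranges over probability measures on $S$. The majorizing measure theorem \cite{Tal87} states that $\gamma(S)\asymp L\,w(S)$. It suffices to show that $\Gamma_T\asymp\sup_{|S|\le2^T}\gamma(S)$.

Let $|S|\le2^T$, and let $\mu$ attain $\Gamma_T$. Let $\nu$ be the average of the uniform measure on $S$ and the image of $\mu$ under a Borel nearest-point map onto $S$. For $x\in S$ we have $\nu(\Ball(x,2r))\ge\frac12\max\{2^{-T},\mu(\Ball(x,r))\}$. Thus $\sqrt{h_\nu(x,2r)}\le1+\cl{h_\mu(x,r)}$, and $\gamma(S)\le\Delta+2\Gamma_T\le7\Gamma_T$.

For the converse, if $|\K|\le2^T$ take $S=\K$. Otherwise form $S$ by choosing $2^T$ points, each as far as possible from the earlier ones. Let $\varepsilon$ be the distance of the last point from the earlier ones. Then $S$ is $\varepsilon$-separated, and every point of $\K$ is within $\varepsilon$ of $S$. Any $\nu$ gives some point of $S$ a mass of at most $2^{-T}$, so $\gamma(S)\ge\varepsilon\sqrt{T\ln2}$. By Lemma~\ref{lem:basic}(i), $\Gamma_T\le\gamma(S)+\varepsilon\sqrt T\le3\gamma(S)$.
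\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{The cube.}
Take $\K=[0,D]^n$ with the metric \eqref{eq:metric}, as in \cite{YTW}. Put $\Lambda=LD\sqrt n$, so that $\Delta=\min\{B,\Lambda\}$. For all values of the parameters,
\[
V_T\asymp\Delta\sqrt{T\min\{T,\ n\ln(e\Lambda/\Delta)\}} .
\]
For the upper bound take $\mu$ uniform. For $r<\Delta$, the ball $\Ball(x,r)$ contains the image of $\K$ under the homothety with center $x$ and ratio $r/\Lambda$. So $h_\mu(x,r)\le n\ln(\Lambda/r)$, and Jensen's inequality gives $I_T(\mu,x)\le\Delta\cl{n\ln(e\Lambda/\Delta)}$. For the lower bound, a Euclidean ball of radius $u$ has volume at most $(2\pi e/n)^{n/2}u^n$. Averaging over $x$ shows that every prior has a point with $\mu(\Ball(x,\Delta/12))\le(\Delta/(e\Lambda))^n$. Thus $\Gamma_T\ge\frac\Delta{12}\cl{n\ln(e\Lambda/\Delta)}$.

When $B\ge\Lambda$ and $T\ge n$, the rate is $nDL\sqrt T$, compared with $n^{5/2}DL\sqrt T$ in \cite{YTW}. In this regime the width bound of \cite{Hazan} already has the right order.

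\paragraph{Ellipsoids.}
Take $d(x,y)=\|x-y\|_2$ on an ellipsoid with semi-axes $a_1\ge\dots\ge a_n>0$, and set $a_i=0$ for $i>n$. With $A=(\sum_{i\le T}a_i^2)^{1/2}$, Corollary~\ref{cor:euclid} gives
\[
V_T\asymp A\sqrt T .
\]
Indeed, if $|S|\le2^T$, separating the first $T$ coordinates from the others gives $w(S)\le A+a_{T+1}\sqrt{2T\ln2}\le3A$. Conversely, the points with coordinates $\pm a_i^2/A$ for $i\le T$, and zero afterwards, lie in the ellipsoid and form a set of width $\sqrt{2/\pi}\,A$.

For $a_i=i^{-1/2}$ and $2\le T\le n$, the regret of \rnw{} with prior $\mu^*$ is thus $O(\sqrt{T\ln T})$. The width bound has order $\sqrt{T\ln n}$, which is linear in $T$ when $n=2^T$. The ellipsoid contains an $m$-dimensional ball of radius $m^{-1/2}$ for each $m\le n$, so its covering numbers satisfy $\mathcal N(1/(2\sqrt m))\ge2^m$. The entropy bound $\inf_\alpha\{\alpha T+\sqrt T\int_\alpha^\infty\sqrt{\ln\mathcal N(r)}\,dr\}$ therefore has order at least $\sqrt T\ln T$. Both bounds lose an unbounded factor on the same set.

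\paragraph{A large ball.}
Take $d(x,y)=\|x-y\|_2$ on the ball of radius $M$ about the origin in $\R^n$. For $T\ge n$, the previous example gives $V_T\asymp M\sqrt{nT}$, and no bound that is uniform in $x$ can be smaller. Fix $\varepsilon>0$. For each $j\ge0$, let $\mu$ give weight $7\cdot8^{-j-1}$ to the uniform distribution on $\K\cap\{\|z\|_2\le2^j\varepsilon\}$. Then, for all $T$ and $x$, \rnw{} satisfies
\[
\reg_T(x)\le C\,(\|x\|_2+\varepsilon)\sqrt{T\big(n+\ln(1+\|x\|_2/\varepsilon)\big)},
\]
with no dependence on $M$. To see this, take the least $j\ge0$ with $\|x\|_2\le2^j\varepsilon$. For $r\le2^{j+1}\varepsilon$, the homothety argument gives $h_\mu(x,r)\le(j+1)\ln8+n\ln(2^{j+1}\varepsilon/r)$. These radii contribute at most $C2^j\varepsilon\sqrt{n+j}$ to $I_T(\mu,x)$. For $r\ge2^{i+1}\varepsilon$ with $i\ge j$, we have $h_\mu(x,r)\le8^{-i}$, so the remaining radii contribute at most $C\varepsilon$. This is a non-convex counterpart of the comparator-adaptive bounds for linear costs, such as \cite{ZCP}.

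\section{Discussions on Possible Extensions}

\rnw{} has infinitely many layers and integrates over the prior. By contrast, the perturbed-leader method of \cite{Hazan} makes one call per round to a linearly perturbed optimization oracle. We do not know whether polynomially many such calls suffice to attain Corollary~\ref{cor:euclid} on every set.

Theorem~\ref{thm:upper} holds at all times, but the prior in Theorem~\ref{thm:lower} depends on the horizon. Corollary~\ref{cor:minimax} removes this dependence for the minimax regret. We have not characterized the guarantees that are achievable jointly as functions of $x$ and $T$.

Our algorithm also relies on full information. With bandit feedback, the frontier for finitely many arms has a different form \cite{Lattimore}. It would be interesting to find its analogue on metric spaces.

\section{Conclusion}

We characterized the achievable regret guarantees of online non-convex optimization with Lipschitz costs. On every compact metric space and at every horizon, they are, up to an absolute constant, the functions that dominate $\sqrt T\,I_T(\mu,\cdot)$ for some prior $\mu$. \rnw{} attains each of them against arbitrary cost sequences. Even a learner that sees $T$ i.i.d.\ costs in advance cannot do better by more than a constant factor.

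\end{document}
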